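# A phase transition in the complexity of integration with respect to log-concave densities on the ball

Claude

*Autonomous unpublished manuscript*

**Abstract.** We bound the number of function values needed to compute an expectation with root mean square error $\varepsilon$. The density is unnormalized, log-concave and $L$-log-Lipschitz on the $d$-dimensional unit ball. Rudolf's upper bound for this problem has order $d\max\{d,L^2\}(\varepsilon^{-2}+L)$. We show that, up to powers of $\log(d/\varepsilon)$, the complexity is $(1+L^2/d)\,\varepsilon^{-2}$ if $L\le\lambda d$ with fixed $\lambda<1$, and also if $L\le d+\sqrt d$ and $\varepsilon\le d^{-3/2}$. The lower bound holds for all adaptive randomized algorithms with exact function values. The formula breaks down shortly after $L=d$: for $d<L\le d^{3/2}$ one needs $(L-d)^{4/3}\varepsilon^{-2}$ values, again up to logarithms. We also determine the worst-case spectral gap of Rudolf's Metropolis algorithm up to absolute constants. It has a transition at $L=d$ as well.

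## 1. Introduction and results

Let $B^d$ be the Euclidean unit ball. We want to approximate
$$S(f,\varrho)=\int_{B^d}f\,d\pi_\varrho=\frac{\int_{B^d}f(x)\varrho(x)\,dx}{\int_{B^d}\varrho(x)\,dx}.$$
The density belongs to the class $\mathcal R^L$ of positive log-concave functions with $L$-Lipschitz logarithm, introduced by Mathé and Novak [MN]. The class $\mathcal F_p^L$ consists of the pairs $(f,\varrho)$ with $\varrho\in\mathcal R^L$ and $\|f\|_{L_p(\pi_\varrho)}\le1$.

An algorithm chooses points adaptively and at random, and receives the exact values of $f$ and $\varrho$ there. The complexity $\operatorname{comp}(\varepsilon,d,\mathcal F_p^L)$ is the least number of points that guarantees root mean square error at most $\varepsilon$ on $\mathcal F^L_p$.

The letters $c,C$ denote positive absolute constants. We write $a\prec b$ for $a\le Cb$, and $a\asymp b$ for $a\prec b\prec a$. Throughout,
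$$d\ge2,\qquad 0<\varepsilon\le 1/100,\qquad p\in[2,\infty],\qquad \ell=\log(d/\varepsilon).$$

Rudolf [Rud, Theorem 4.9] analyzed the lazy Metropolis algorithm whose proposal is the ball walk with radius $\delta^*=\min\{1/L,1/\sqrt{d+1}\}$. For fixed $p>2$ he obtained a complexity bound of order
$$d\max\{d,L^2\}\,(\varepsilon^{-2}+L).\tag{1.1}$$
How far can (1.1) be improved by a better analysis of the same chain, and how far by any algorithm? Both answers change near $L=d$. Define
$$\omega=\omega(d,L)=\begin{cases}(d-L+\sqrt d)^{-1},&L\le d,\\ (L-d+\sqrt d)/L,&L\ge d.\end{cases}$$

We begin with the Metropolis algorithm. Let $1-\beta_\varrho$ be its spectral gap. Theorem 2.4 states that, for all $L\ge0$,
$$\sup_{\varrho\in\mathcal R^L}\frac1{1-\beta_\varrho}\asymp d\max\{d,L^2\}\,\omega .\tag{1.2}$$
Thus the gap estimate behind (1.1) is sharp for $L\ge1.01\,d$, and it loses a factor $d$ for $L\le0.99\,d$.

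Other algorithms do better. Theorems 3.2 and 3.4 give
$$\operatorname{comp}(\varepsilon,d,\mathcal F^L_p)\prec(1+L^2\omega)\,\varepsilon^{-2}\ell^3\qquad\text{for }L\le d^{3/2},\tag{1.3}$$
$$\operatorname{comp}(\varepsilon,d,\mathcal F^L_p)\prec\big[(d+(L-d)_+^2)\,\varepsilon^{-2}+d^4\big]\ell^4\qquad\text{for }L\le 2d.\tag{1.4}$$

The main result limits all algorithms.

**Theorem 4.5.** *For $L\le d^{3/2}$,*
$$\operatorname{comp}(\varepsilon,d,\mathcal F_p^L)\ \ge\ c\,\Big(1+\frac{L^2}{d}+(L-d)_+^{4/3}\Big)\,\varepsilon^{-2}\,\ell^{-C}.\tag{1.5}$$

Consequently the complexity is $(1+L^2/d)\varepsilon^{-2}$, up to powers of $\ell$, in two cases:

- $L\le\lambda d$ with a fixed $\lambda<1$;
- $L\le d+\sqrt d$ and $\varepsilon\le d^{-3/2}$.

In this range a larger dimension makes the problem easier. For $\varepsilon=d^{-2}$, say, the formula fails by a power of $d$ already at $L=d+d^{0.76}$.

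The table lists the coefficient of $\varepsilon^{-2}$, up to logarithms, for $L=\lambda d$, $\varepsilon=d^{-2}$ and $d\to\infty$.

| | $\lambda<1$ | $\lambda=1$ | $\lambda>1$ |
|---|---|---|---|
| bound (1.1) | $d^3$ | $d^3$ | $d^3$ |
| Metropolis algorithm, worst asymptotic variance | $d^2$ | $d^{5/2}$ | $d^3$ |
| best algorithm | $d$ | $d$ | at least $d^{4/3}$ |

The upper and lower bounds proved here do not match when $L-d$ is much larger than $\sqrt d$. The power of $\ell$ in (1.5) is large and has not been optimized.

## 2. The Metropolis algorithm

The volume of a sphere of radius $r$ grows like $r^{d-1}$, while $\varrho$ decays along rays at rate at most $L$. For $L<d$ the mass therefore stays near the boundary. We turn this into concentration and then into a spectral gap.

### 2.1. Concentration

**Lemma 2.1.** *For $\varrho\in\mathcal R^L$ and $s\ge0$ we have $\pi_\varrho(|x|\le1-s)\le e^{2-s/(4\omega)}$.*

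*Proof.* The density $q$ of $u=1-|x|$ satisfies $-(\log q)'\ge D(u):=\frac{d-1}{1-u}-L$ almost everywhere. Let $8\omega\le u<1$. This forces $d\ge6$.

- If $L\le d-\sqrt d$, then $D\ge(d-L)/2\ge1/(4\omega)$.
- If $d-\sqrt d<L\le d$, then $\omega\ge1/(2\sqrt d)$ and $D\ge(d-1)u-1\ge\sqrt d\ge1/(2\omega)$.
- If $L>d$, then $D\ge Lu-(L-d+1)\ge\sqrt d\ge1/\omega$.

Hence $q(u+a)\le e^{-a/(4\omega)}q(u)$ for $u\ge8\omega$ and $a\ge0$. Integration over $u\ge8\omega$ proves the claim for $s=8\omega+a$. For smaller $s$ it is trivial. ∎

**Proposition 2.2.** *Let $\pi$ be a log-concave probability measure on $B^d$ with $\pi(|x|\le1-s)\le e^{2-s/v}$ for all $s\ge0$. Then, for some $\Lambda\prec v$,*
$$\operatorname{Ent}_\pi g\le\frac\Lambda2\int\frac{|\nabla g|^2}{g}\,d\pi\quad(g>0),\qquad \operatorname{Var}_\pi g\le\Lambda\int|\nabla g|^2d\pi .\tag{2.1}$$
*Moreover, every partition $S_1,S_2,S_3$ of $B^d$ satisfies*
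$$\pi(S_3)\ge c\,v^{-1/2}\operatorname{dist}(S_1,S_2)\min\{\pi(S_1),\pi(S_2)\}.\tag{2.2}$$

*Proof.* If $A,A'\subset B^d$ have distance at least $t$, then $(A+A')/2\subset(1-t^2/8)B^d$. Log-concavity gives $\pi(A)\pi(A')\le e^{4-t^2/(4v)}$. By E. Milman's theorem [Mil, Theorem 1.1], such Gaussian concentration implies for log-concave $\pi$ the isoperimetric inequality
$$\pi^+(A)\ge c\,v^{-1/2}a\sqrt{\log(1/a)},\qquad a=\min\{\pi(A),1-\pi(A)\},$$
where $\pi^+$ is the boundary measure. It is classical that this implies (2.1). Integration over the neighborhoods of $S_1$ gives (2.2). ∎

### 2.2. The spectral gap

The following example shows that $\omega$ has the right order.

**Lemma 2.3.** *Let $\varrho(x)=e^{-L|x'|}$ with $x'=(x_2,\dots,x_d)$, and let $f$ be $2x_1/\sqrt\omega$ truncated to $[-1,1]$. Then $S(f,\varrho)=0$ and $\|f\|_2^2\ge1/9$.*

*Proof.* The density of $u=1-|x'|$ is $q(u)\propto(1-u)^{d-2}e^{Lu}\sqrt{u(2-u)}$. Hence $(\log q)'\ge L-d/(1-u)$. Let $u\le\omega/2\le1/2$.

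For $L\le d$ this bound is at least $L-d-d\omega\ge-1/\omega$. For $L\ge d$ it is at least $(L-d-\sqrt d)/(2-2u)$. This is nonnegative if $L\ge d+\sqrt d$, and at least $-\sqrt d\ge-2/\omega$ otherwise.

So $q(u+\omega/4)\ge e^{-1/2}q(u)$ for $u\le\omega/4$, and $u\ge\omega/4$ has probability at least $1/3$. Given such an $x'$, the coordinate $x_1$ is uniform on a symmetric interval that contains $\pm\sqrt\omega/2$. The conditional mean of $f^2$ is then at least $1/3$. The mean of $f$ vanishes by symmetry. ∎

**Theorem 2.4.** *Relation (1.2) holds for all $L\ge0$. The supremum over $\mathcal F^L_p$ of the asymptotic variance of the stationary Metropolis average has the same order.*

*Proof.* Let $K$ be the lazy kernel and $P$ its operator. Write $\pi=\pi_\varrho$, $\delta=\delta^*$ and $t=\delta/(10\sqrt d)$.

At least a fraction $0.3$ of each ball $B(x,\delta)$, $x\in B^d$, lies in $B^d$ [Rud, Lemma 4.4]. If $|x-y|\le t$, at most a fraction $0.1$ of it lies outside $B(y,\delta)$. Proposals in $B^d$ are accepted with probability at least $e^{-1}$. Hence $K(x,\cdot)$ and $K(y,\cdot)$ have common mass at least $0.2/(2e)>0.03$.

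Let $\pi(A)\le1/2$. The sets
$$S_1=\{x\in A:K(x,A^c)<0.01\},\qquad S_2=\{x\in A^c:K(x,A)<0.01\}$$
have distance at least $t$. Let $S_3$ be the rest. By reversibility, $\int_AK(x,A^c)\,d\pi\ge\pi(S_3)/200$.

Either $\pi(S_3)\ge\pi(A)/2$, or both $S_1$ and $S_2$ have measure at least $\pi(A)/2$. Since $t\le\sqrt\omega$, Lemma 2.1 and (2.2) show that the conductance is at least $ct/\sqrt\omega$. The Cheeger inequality yields $1-\beta_\varrho\ge c\delta^2/(d\omega)$. The asymptotic variance is at most $2/(1-\beta_\varrho)$.

For the pair in Lemma 2.3 we have $\mathcal E:=\langle(I-P)f,f\rangle\le2\delta^2/(d\omega)$. Hence $1-\beta_\varrho\le9\mathcal E$. Since $P\ge0$, the asymptotic variance $\langle(I+P)(I-P)^{-1}f,f\rangle$ is at least $\|f\|_2^4/\mathcal E$. Finally, $\delta^{-2}\asymp\max\{d,L^2\}$. ∎

### 2.3. Notes and remarks

The conductance argument is that of [LS] and [MN], with the diameter replaced by $\sqrt\omega$. Concentration through uniform convexity goes back to Gromov and V. Milman, and the midpoint proof to [ABV]. The Poincaré inequality in (2.1) also follows from Lemma 2.1 and Bobkov's bound in terms of $\operatorname{Var}|x|^2$ [Bob].

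## 3. Upper bounds

Both algorithms use the following Gibbs sampler for a probability measure $\pi$. From the state $X$ put $Y=X+\sqrt h\,G$, with $G$ standard Gaussian. Then draw the next state from the measure proportional to $e^{-|x-Y|^2/(2h)}\pi(dx)$.

It suffices to treat $p=2$. All outputs are truncated to $[-1,1]$, so the error never exceeds $2$.

### 3.1. A bound for every precision

**Lemma 3.1.** *Under the second inequality in (2.1), the average of $f$ over $n$ stationary steps has mean square error at most $2(1+\Lambda/h)\|f\|_2^2/n$. Under the first, each step divides the relative entropy with respect to $\pi$ by at least $1+h/\Lambda$.*

*Proof.* Let $Hg(x)=\mathbf E\,g(x+\sqrt hG)$. The Markov operator is $HH^*$. We use the standard Gaussian inequalities
$$h|\nabla Hg|^2\le H(g^2)-(Hg)^2,\qquad \frac{h|\nabla Hg|^2}{2Hg}\le H(g\log g)-Hg\log Hg .$$
Integration against $\pi$ and (2.1) give $\operatorname{Var}g(Y)\ge(1+h/\Lambda)\operatorname{Var}_\pi Hg$ for $X\sim\pi$, and the same for the entropy. The operator $H^*$ does not increase entropy. The error bound follows from the spectral gap by [Rud, Corollary 3.27]. ∎

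**Theorem 3.2.** *For $L\le d^{3/2}$ the bound (1.3) holds. Moreover, $C(1+L^2\omega)\ell^3$ values of $\varrho$ suffice to sample $\pi_\varrho$ within total variation distance $2e^{-10\ell}$.*

*Proof.* We may assume $L\ge1$. Put $h=1/(C_0\ell L^2)$ with a large constant $C_0$. Let $q_y$ be $N(y,hI)$ conditioned on $B^d$. Sampling it needs no oracle call. A Gibbs step requires a sample from the measure proportional to $e^{\xi}q_y$, where $\xi=\log\varrho-q_y(\log\varrho)$. By strong log-concavity,
$$q_y(e^{s\xi})\le e^{s^2/(2C_0\ell)},\qquad s\in\mathbb R.$$

Draw $Z_0$ from $q_y$. Then draw up to $\lceil C_0\ell\rceil$ further points $Z$, and accept each with probability $\min\{1,\varrho(Z)/(e\varrho(Z_0))\}$. Return the first accepted point, or $Z_0$ if there is none.

Except with probability $2e^{-C_0\ell/8}$ we have $|\xi(Z_0)|\le1/2$. In that case each trial succeeds with probability at least $1/16$. The accepted point has density proportional to $\min\{e^\xi,e^{1+\xi(Z_0)}\}$. Since $q_y(e^\xi)\ge1$, its distance from the required law is at most $q_y(e^\xi;\xi>1/2)\le2e^{-C_0\ell/16}$. So a step can be coupled with an exact one, except with probability $Ce^{-C_0\ell/16}$.

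By Section 2.1 we may take $\Lambda\prec\omega$. Start from the uniform distribution, whose relative entropy is at most $2L$. After $n_0=\lceil C(1+\Lambda/h)\ell\rceil$ exact steps the total variation distance is at most $e^{-10\ell}$. Average over the next $n=\lceil4(1+\Lambda/h)\varepsilon^{-2}\rceil$ steps.

We have $n+n_0\prec C_0e^{5\ell}$. For large $C_0$ all steps are therefore exact, except with probability $e^{-10\ell}$. The mean square error is at most $\varepsilon^2/2+8e^{-10\ell}\le\varepsilon^2$, and each step uses $O(\ell)$ values. ∎

### 3.2. The critical case

At $L=d$, Theorem 3.2 gives $d^{3/2}$ instead of $d$. However, a density can only spread out if it spends almost all of its gradient in the radial direction. The next lemma exploits this.

**Lemma 3.3.** *Let $d\le L\le2d$ and $\varrho=e^{-V}\in\mathcal R^L$ with $\int\varrho=1$. Let $\Sigma$ be its covariance matrix and $\Sigma\preceq\Gamma\preceq\Sigma+I/d$. Then*
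$$\int_{B^d}|\Gamma^{1/2}\nabla V|\,\varrho+\int_{\partial B^d}|\Gamma^{1/2}x|\,\varrho\ \prec\ s:=\sqrt{d+(L-d)^2}.$$

*Proof.* Put $\kappa=\int_{\partial B^d}\varrho$. The function $r\mapsto\pi_\varrho(rB^d)$ is log-concave, with logarithmic left derivative $\kappa$ at $r=1$. Hence $\pi_\varrho(|x|\le1-u)\le e^{-\kappa u}$. Section 2.1 now gives $\|\Sigma\|\prec\min\{\omega,1/\kappa\}$.

Let $\mathsf m$ be the measure $L\pi_\varrho$ plus the measure with density $\varrho$ on the sphere. Its mass is $L+\kappa$. Put $g=\nabla V/L$ in the open ball and $g(x)=x$ on the sphere. Then $|g|\le1$, and the divergence theorem gives
$$\int\langle g,Ax\rangle\,d\mathsf m=\operatorname{tr}A\quad\text{for every matrix }A.$$
With $A=I$ we obtain $\kappa\le3d$ and $\int|g-x|^2d\mathsf m\le2(\kappa+L-d)$. Since
$$\langle\Gamma g,g\rangle\le2\langle\Gamma g,x\rangle+\langle\Gamma(g-x),g-x\rangle$$
and $\operatorname{tr}\Gamma\le2$, it follows that
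$$\int|\Gamma^{1/2}g|^2d\mathsf m\le4+2\|\Gamma\|(\kappa+L-d)\prec1+\omega(L-d)\prec s^2/d .$$
The Cauchy–Schwarz inequality completes the proof. ∎

**Theorem 3.4.** *For $L\le2d$ the bound (1.4) holds.*

*Proof.* We may assume $L\ge d$. We construct a run with $C(s^2\varepsilon^{-2}+d^4)\ell^3$ calls whose error is at most $\varepsilon/2$ with probability $0.9$. The median of $C\ell$ runs then proves the claim.

Use Theorem 3.2 to draw $1600d^2$ independent pairs $X,X'$. Let $\Gamma$ be $I/(2d)$ plus the average of the matrices $(X-X')(X-X')^T/2$. By Chebyshev's inequality in the Hilbert–Schmidt norm, $\Gamma$ satisfies the assumption of Lemma 3.3 with probability at least $0.98$.

Consider the density proportional to $e^{-r}$ on the epigraph $\{(x,r):x\in B^d,\ r\ge V(x)\}$. Here $x\sim\pi_\varrho$, and $r-V(x)$ is an independent standard exponential variable. Every log-concave density satisfies $\operatorname{Var}V(x)\le d$ [FMW].

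In the coordinates $z=(\Gamma^{-1/2}x,r/\sqrt d)$ the covariance is thus at most $4I$. The density is $w\mathbf 1_E$, where $E$ is convex, $w(z)\propto e^{-\langle a,z\rangle}$ and $|a|=\sqrt d$. By Klartag's theorem [Kla], a log-concave measure on $\mathbb R^{d+1}$ with such a covariance has Poincaré constant $\Lambda\prec\log d$.

By Prékopa's theorem, $\Psi(u)=\int_{E+uB^{d+1}}w$ is log-concave, and $\Psi(0)=1$. Its derivative at $0$ is the $w$-weighted surface area of $E$. This is at most $\sqrt d$ plus the left side of Lemma 3.3. Hence $\Psi(u)\le e^{Csu}$.

Run the Gibbs sampler for $w\mathbf 1_E$ with $h=1/(4s^2\log N_0)$, where $N_0=\lceil e^{C_0\ell}\rceil$. A step draws from $N(Y-ha,hI)$ until the point lies in $E$. We allow $N_0$ trials, each costing at most one call. If $Y-ha=y$, a trial succeeds with probability
$$A(y)\le e^{-\operatorname{dist}(y,E)^2/(2h)}=N_0^{-2s^2\operatorname{dist}(y,E)^2}.$$
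In stationarity, $Y-ha$ has density $e^{-hd/2}wA$. The expected number of trials is therefore at most
$$\mathbf E\min\{N_0,1/A\}\le\int\min\{N_0A,1\}\,w\le\sum_{j\ge0}N_0^{-j^2}\Psi\big((j+1)/s\big)\le C.$$
All trials fail with probability $\mathbf E(1-A)^{N_0}\le\mathbf E\min\{1,1/(N_0A)\}\le C/N_0$.

Start from one more sample given by Theorem 3.2. By Lemma 3.1, $n\prec s^2\ell^2\varepsilon^{-2}$ exact stationary steps give error at most $\varepsilon/2$ with probability $0.99$. Abort the run if a step fails or if the number of trials exceeds a large constant times $n$. For large $C_0$ this happens with probability at most $0.02$. ∎

### 3.3. Notes and remarks

The Gibbs sampler is the proximal sampler of [LST], and Lemma 3.1 is a form of its analysis in [CCSW]. The implementation in Theorem 3.2 follows Gopi, Lee and Liu [GoLL]. Their result gives about $L^2$ values per sample for our class, and the additional factor $\omega$ comes from Section 2.1.

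The sampler on the epigraph is due to Kook and Vempala [KV]. Rejections are controlled through volume growth also in [VW]. The new ingredient of Theorem 3.4 is Lemma 3.3.

## 4. Lower bounds

We hide a random convex function in $n$ of the coordinates. It confines almost all mass to a small set of directions. Each such direction, if far from those already found, costs about $n^2$ oracle calls. The integrand is built so that about $\varepsilon^{-2}$ of them are needed.

### 4.1. A random density

Let $L\le d^{3/2}$. We use one of two sets of parameters:

- (I) $n=\lfloor L/(2\sqrt d)\rfloor$, $L_0=0$, $R^2=n/(4d)$;
- (II) if $L>d$: $n=\lfloor(L-d)^{2/3}/2\rfloor$, $L_0=(L+d)/2$, $R^2=1-d/L_0$.

Let $\gamma$ be the standard Gaussian measure on $\mathbb R^n$ and $\bar\Phi$ the normal tail function. Put
$$t=\ell^4,\quad m=n/t^5,\quad N=\lfloor m/\bar\Phi(t)\rfloor,\quad k=\lceil\varepsilon^{-2}\ell^{-3}\rceil,\quad T=\lfloor kn^2/t^{30}\rfloor .$$
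Until Theorem 4.5 we assume that $\ell$ exceeds a large absolute constant and that $n\ge t^{44}$. Then in both cases
$$n\le d/2,\qquad L_0^2+n^3/R^2\le L^2,\qquad k,T\le e^{2\ell},\qquad t^2/2\le\log N\le t^2.$$

We use two Gaussian estimates. First, $\bar\Phi(s+a/s)/\bar\Phi(s)\to e^{-a}$ as $s\to\infty$. Second, if $x,x'$ are unit vectors and $s>0$, then projecting onto $x+x'$ shows
$$\gamma\big(\langle u,x\rangle\ge s,\ \langle u,x'\rangle\ge s\big)\le e^{-s^2|x-x'|^2/8}\,\bar\Phi(s).\tag{4.1}$$

Let $u_1,\dots,u_N$ be independent with law $\gamma$. For $(x,y)\in\mathbb R^n\times\mathbb R^{d-n}$ define
$$M(x)=\max_i\langle u_i,x\rangle,\qquad\|x\|=\max\{|x|,M(x)/t\},$$
$$\varrho(x,y)=\exp\big(-L_0|y|-2n(\|x\|/R-1)_+\big).$$
Call a unit vector $\theta\in\mathbb R^n$ *free* if $M(\theta)\le t+1/t$. Let $\bar\pi$ be the law of $x/|x|$ under $\pi_\varrho$.

**Lemma 4.1.** *With probability at least $0.99$ the following hold: $\varrho\in\mathcal R^L$; the density of $\bar\pi$ with respect to the uniform distribution is at most $e^{Cm}$; and the free directions have $\bar\pi$-measure at least $1-e^{-m}$.*

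*Proof.* Except with probability $Ne^{-n/(2t^4)}$, all $|u_i|$ are at most $(1+t^{-2})\sqrt n$. Assume this. Then $2n\|x\|/R$ is convex and $n^{3/2}/R$-Lipschitz, so $\varrho\in\mathcal R^L$.

Put $r=(1-t^{-2})\sqrt n$. Šidák's inequality gives
$$\gamma(M\le tr)\ge\big(1-2\bar\Phi(t-2/t)\big)^N\ge e^{-Cm}.$$
On the other hand, $\gamma(|x|\le r)\le e^{-ctm}$. So the directions with $\|\theta\|=1$ have uniform measure at least $e^{-Cm}/2$.

The density of $\bar\pi$ is proportional to $J(\|\theta\|)$, where
$$J(b)=\int_0^\infty s^{n-1}\psi(s)e^{-2n(bs-1)_+}ds,\qquad\psi(s)=\int_0^{\sqrt{(1-R^2s^2)_+}}v^{d-n-1}e^{-L_0v}\,dv .$$
Both functions are nonincreasing, and
$$\psi(s)\le2\psi(1)e^{n(1-s)_+/2}.$$
In case (I) this holds because $-(\log\psi)'\le dR^2/(1-R^2)\le n/2$ on $[0,1]$. In case (II) the upper limit at $s=1$ exceeds the mean, and hence the median, of the gamma distribution. So $\psi(0)\le2\psi(1)$.

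For $b\ge1$ we have $(1-s/b)_+\le\log b+(1-s)_+$. A substitution gives
$$J(b)\le2\psi(1)\,b^{-n/2}\int_0^\infty s^{n-1}e^{n(1-s)_+/2-2n(s-1)_+}ds\le\frac{8\psi(1)}{n}\,b^{-n/2}\le8b^{-n/2}J(1).$$
Since $J\le J(1)$ on $[1,\infty)$, the density is at most $e^{Cm}$. The directions that are not free have $\|\theta\|>1+t^{-2}$, so their measure is at most $8e^{Cm-n/(3t^2)}\le e^{-m}$. ∎

### 4.2. What an algorithm learns

A value of $\varrho$ is determined by a value $M(\theta)$. We answer a request for $M(\theta)$ by revealing more. Run through the indices in a fresh random order. At index $i$, *test* whether $\langle u_i,\theta\rangle$ is at most the running maximum. If the test fails, reveal $\langle u_i,\theta\rangle$. Failures are records of a random permutation, so their expected number per request is at most $1+\log N$.

Given the history, the $u_i$ remain independent. The conditional law $\mu_i$ of $u_i$ is a standard Gaussian measure on an affine subspace, restricted to a convex set. Such a measure $\mu$ is strongly log-concave. With $b$ its barycenter,
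$$\mu\big(e^{\langle v,u-b\rangle}\big)\le e^{|v|^2/2},\qquad v\in\mathbb R^n.\tag{4.2}$$
Each test changes only one $\mu_i$, and integrals with respect to $\mu_i$ are martingales.

**Lemma 4.2.** *If a test fails with conditional probability $a$, then the new barycenter $b'$ satisfies $\mathbf E|b'-b|^2\le16a\log(4/a)$.*

*Proof.* We may assume that $s=\langle u,\theta\rangle$ is not constant under $\mu$. Let $e^{-U(s)}$ be its density, $\bar U=\mathbf EU(s)$ and $\Delta(s)=\mathbf E[u\mid s]-b$. For $v\in\mathbb R^n$ the function
$$\phi(s)=e^{-U(s)}\,\mathbf E\big[e^{\langle v,u-b\rangle}\mid s\big]$$
is log-concave by Prékopa's theorem. Hence
$$\sqrt{\phi(s)}\int\sqrt\phi\le\int\phi\Big(\frac{s+s'}2\Big)ds'\le2e^{|v|^2/2}.$$
Jensen's inequality gives $\phi\ge e^{-U+\langle v,\Delta\rangle}$ and $\int\sqrt\phi\ge e^{\bar U/2}$.

The choice $v=\Delta(s)/2$ yields $|\Delta(s)|^2/4\le U(s)-\bar U+\log4$. The choice $v=0$, at a point where $U\le\bar U$, yields $\mathbf Ee^{(U-\bar U)/2}\le2$. Therefore $\mathbf Ee^{|\Delta|^2/8}\le4$.

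By Jensen's inequality, failure contributes $\mathbf E[|\Delta|^2;\text{failure}]\le8a\log(4/a)$. Success contributes $|\mathbf E[\Delta;\text{failure}]|^2/(1-a)$, which is no larger if $a\le1/2$. If $a>1/2$, use $\mathbf E|b'-b|^2\le\mathbf E|\Delta|^2\le8\log4$. ∎

Call $\mu$ *light* if it satisfies (4.2) and $|b|^2\le n/t^{19}$. An index is *heavy* from the first moment at which $\mu_i$ is not light, and *light* before.

Sum Lemma 4.2 over the tests of $T$ requests, using $a\log(4/a)\le a\log N+4/N$. The final barycenters satisfy $\sum_i\mathbf E|b_i|^2\prec Tt^4$. By Doob's inequality, the final number $h$ of heavy indices obeys $\mathbf Eh\prec Tt^{23}/n$. Hence
$$\Pr(h>km/t)\prec1/t.\tag{4.3}$$

### 4.3. The cost of free directions

We show that $k$ separated free directions cannot be certified while so few indices are heavy. For fixed directions a martingale would do this. A union bound over all directions is too expensive, so we average over complex perturbations instead.

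Put $q=\lceil2\log_2N\rceil$ and $\varpi=4tq$. Let $\varphi$ be the convolution of $\frac14+\frac34\mathbf 1_{[t+3/(2t),\infty)}$ with the Fejér kernel $(1-\cos\varpi s)/(\pi\varpi s^2)$. It is entire of exponential type $\varpi$, and $1/4\le\varphi\le1$ on $\mathbb R$. The kernel has mass at most $1/(2q)$ to the right of $1/(2t)$. Thus $F=\varphi^q$ satisfies
$$F\le N^{-2}\ \text{ on }(-\infty,t+1/t],\qquad F\ge1/2\ \text{ on }[t+2/t,\infty).$$
Bernstein's inequality gives $|\varphi^{(j)}|\le(4\varpi)^j\varphi$ on $\mathbb R$. By the Leibniz rule, $|F^{(j)}|\le\Omega^jF$ with $\Omega=4\varpi q\prec t^5$.

Let $\eta\in(0,1]$ be a small absolute constant. For $X=(x_1,\dots,x_k)\in(\mathbb C^n)^k$ put
$$Q_X(u)=\eta\sum_{j=1}^kF(\langle u,x_j\rangle),\qquad G_X=1-Q_X+Q_X^2,$$
where the pairing is bilinear. Let $W=(W_1,\dots,W_k)$ have independent standard complex Gaussian coordinates, and put $\sigma^2=t/m$.

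**Lemma 4.3.** *Let $X$ consist of real unit vectors and let $Y=X+\sigma W$. For every light $\mu$ and every Borel set $E$,*
$$\big\|\mu\big(\mathbf 1_E(G_Y-G_X)\big)\big\|_{L_{5q}(W)}\le\tau:=\tfrac1{20}\,\mu\big(\mathbf 1_E(Q_X+Q_X^2)\big)+N^{-7}.$$
*In particular, the difference exceeds $2\tau$ in modulus with probability at most $N^{-10}$, and*
$$\mathbf E_W\big(\tfrac12\mu(E)-\operatorname{Re}\mu(\mathbf 1_EG_Y)\big)_+\le3N^{-7}.\tag{4.4}$$

*Proof.* Let $u,u'$ be independent with law $\mu$. Applying (4.2) twice replaces them by Gaussian vectors with mean $b$. For $|a|<1$ this gives
$$\mathbf Ee^{a\langle u,u'\rangle}\le(1-a^2)^{-n/2}e^{a|b|^2/(1-a)}.$$
Hence $\mathbf Ee^{|\langle u,u'\rangle|/\sqrt n}\le4e^{2\sqrt n/t^{19}}$.

Let $\phi_X$ be one of the factors $F(\langle u,x_j\rangle)$ or a product of two of them. Let $\psi$ be a function with $N^{-10}\le\psi\le2$. The probability measure $\tilde\mu\propto\psi\phi_X\mu$ has density at most $N^{19}$ with respect to $\mu$.

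The function $D(W)=\mu(\psi\,(\phi_{X+\sigma W}-\phi_X))$ is entire. Its homogeneous parts are harmonic, hence eigenfunctions of the Ornstein–Uhlenbeck semigroup. Nelson's hypercontractive inequality gives
$$\|D(W)\|_{5q}\le\|D(\sqrt{5q}\,W)\|_2.$$
Expand $\phi$ in its Taylor series, and use the derivative bounds for $F$ together with
$$\mathbf E\,\langle u,W_1\rangle^j\,\overline{\langle u',W_1\rangle}^{\,j'}=\delta_{jj'}\,j!\,\langle u,u'\rangle^j.$$
With $\alpha=20q\sigma^2\Omega^2\prec t^{18}/n$ we obtain
$$\|D(\sqrt{5q}\,W)\|_2^2\le\mu(\psi\phi_X)^2\iint\big(e^{\alpha|\langle u,u'\rangle|}-1\big)\,d\tilde\mu\,d\tilde\mu .$$
Since $\alpha\sqrt n\le1$, Jensen's inequality bounds the double integral by
$$\big(4N^{38}e^{2\sqrt n/t^{19}}\big)^{\alpha\sqrt n}-1\le e^{C/t}-1\le1/400 .$$
Apply this with $\psi=\mathbf 1_E+N^{-10}$ and with $\psi=N^{-10}$, subtract, and sum over the terms of $Q_X$ and $Q_X^2$. This proves the first claim.

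The tail bound is Markov's inequality. The expected excess over $2\tau$ is at most $2^{1-5q}\tau\le N^{-7}$. Since $1-1.1z+0.9z^2\ge1/2$ for real $z$, we have $\mu(\mathbf 1_EG_X)-2\tau\ge\mu(E)/2-2N^{-7}$. This gives (4.4). ∎

**Proposition 4.4.** *Suppose that an algorithm requests $M(\theta)$ at $T$ adaptively chosen unit vectors, using any randomness independent of the $u_i$. With probability at least $0.99$, no $k$ of these vectors are free and have mutual distances at least $\ell^{-3}$.*

*Proof.* *Step 1: a supermartingale.* Fix $Y\in(\mathbb C^n)^k$. Give index $i$ the weight $w_i=(\operatorname{Re}\mu_i(G_Y))_+$ while it is light, and the weight $1/2$ once it is heavy.

Call a test *safe* if the conditional expectation of the new weight is at most $1+N^{-2}$ times the old weight. This is decided before the test is made. Let $c_1>0$ be the absolute constant chosen in Step 2. Define $Z(Y)$ as the final product $\prod_iw_i$ if all tests are safe and
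$$\operatorname{Re}\gamma(G_Y)\le1-c_1km/N.\tag{4.5}$$
Otherwise put $Z(Y)=0$. There are at most $N^2$ tests, and each changes one factor. Therefore
$$\mathbf EZ(Y)\le e^{1-c_1km}\qquad\text{for every }Y.\tag{4.6}$$

*Step 2: successful histories.* Fix a history with $h\le km/t$ that contains separated free vectors $X=(x_1,\dots,x_k)$ as in the statement. Put $Y=X+\sigma W$. In this step probabilities refer to $W$ only.

We have $\gamma(Q_X)\ge c\eta km/N$. By (4.1), each mixed term in $Q_X^2/\eta^2$ has mean at most $e^{-\ell^2/8}m/N+N^{-2}$. Hence $\gamma(Q_X^2)\le4\eta^2km/N$. For suitable $\eta$ and $c_1$, Lemma 4.3 gives (4.5) except with probability $N^{-10}$.

Consider a test of a light index in this history. Let $\mu$ be the law before the test. Let $\mu'$ and $w'$ be the possible new law and weight, viewed as functions of $u\sim\mu$. Let $E$ be the set of $u$ for which the index becomes heavy. Then
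$$\mathbf E_uw'-\operatorname{Re}\mu(G_Y)=\mathbf E_u\big[(\operatorname{Re}\mu'(G_Y))_-;\,u\notin E\big]+\tfrac12\mu(E)-\operatorname{Re}\mu(\mathbf 1_EG_Y).$$
Apply (4.4) to each light $\mu'$ and to $\mu$. The positive part of the right side has $W$-mean at most $6N^{-7}$. Again by (4.4), $\operatorname{Re}\mu(G_Y)\ge1/4$ except with probability $12N^{-7}$. So the test is unsafe with probability at most $25N^{-5}$. Tests of heavy indices are always safe.

Every final $\mu_i$ is supported where $\langle u,x_j\rangle\le t+1/t$ for all $j$. There $Q_X\le kN^{-2}$. By Lemma 4.3, each light index has final weight at least $1-2kN^{-2}$, except with probability $N^{-10}$.

A union bound shows that $Z(X+\sigma W)\ge2^{-h-1}$ with probability at least $1/2$.

*Step 3: removing $X$.* The density of $X+\sigma W$ with respect to $\sigma W$ has second moment $e^{2k/\sigma^2}=e^{2km/t}$. By the Cauchy–Schwarz inequality, every history as in Step 2 satisfies
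$$\mathbf E_WZ(\sigma W)\ge2^{-h-3}e^{-2km/t}\ge e^{-4km/t}.$$
The left side does not depend on $X$. By (4.6) and Markov's inequality, these histories have probability at most $\exp(1-c_1km+4km/t)$. Together with (4.3) this proves the proposition. ∎

### 4.4. The complexity

**Theorem 4.5.** *For $L\le d^{3/2}$ the lower bound (1.5) holds.*

*Proof.* The bound $\operatorname{comp}\ge c\varepsilon^{-2}$ is classical, already for constant $\varrho$ and bounded $f$; see [Rud, Theorem 4.1]. It remains to prove $\operatorname{comp}\ge cn^2\varepsilon^{-2}\ell^{-C}$ in cases (I) and (II). If $\ell$ is bounded or $n<t^{44}$, this follows from the classical bound. Otherwise we show that $T$ points do not suffice.

*The integrand.* Put $\alpha=\bar\Phi(\ell)$ and $H_\theta=\{v\in\mathbb R^n:\langle v,\theta\rangle\ge\ell\}$. Unions of at most $T+2$ half-spaces form a Vapnik–Chervonenkis class. For large $K$ we can thus fix points $v_1,\dots,v_K$ whose empirical measure differs from $\gamma$ by at most $\alpha^2$ on all these unions. We take $K$ so large that
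$$\beta=20\ell\varepsilon/\sqrt{\alpha K}\le1/2.$$

Let $\zeta$ be a fair sign. Given $\zeta$, let $s_1,\dots,s_K$ be independent signs with mean $\zeta\beta$. All of these are independent of the $u_i$. Put
$$\chi(\theta)=\frac1{\ell\sqrt{\alpha K}}\sum_{j:\,v_j\in H_\theta}s_j .$$
If $x\ne0$ and $\theta=x/|x|$ is free, let $f(x,y)$ be $\chi(\theta)$ truncated to $[-1,1]$. Otherwise let $f(x,y)=0$.

*The integral reveals $\zeta$.* Condition on $\zeta$ and on vectors $u_i$ as in Lemma 4.1. The mean of $\zeta\chi(\theta)$ lies in $[19\varepsilon,21\varepsilon]$. By Hoeffding's inequality, truncation changes $\chi(\theta)$ by at most $e^{-c\ell^2}$ in mean.

All covariances of $\chi$ are at most $1$. By (4.1) they are at most $e^{-c\ell^2}$ if $|\theta-\theta'|\ge1$. The remaining pairs have $\bar\pi\otimes\bar\pi$-measure at most $e^{Cm-n/8}$. So the integral of $\chi$ over the free directions has variance at most $e^{-c\ell^2}$. It follows that $\zeta S(f,\varrho)\ge10\varepsilon$ with probability at least $0.99$.

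Suppose that an algorithm with $T$ points has error at most $\varepsilon$ on $\mathcal F^L_\infty\subset\mathcal F^L_p$. By Chebyshev's inequality, the sign of its output equals $\zeta$ with probability at least $0.97$.

*The algorithm sees too few signs.* Given the signs, each pair of oracle values is determined by one value $M(\theta)$. So Proposition 4.4 applies. With probability at least $0.99$, all requested free directions lie within $\ell^{-3}$ of at most $k-1$ unit vectors.

The half-spaces $H_\theta$ belonging to one center $\theta_0$ are covered by $\{\langle v,\theta_0\rangle\ge\ell-1/\ell\}$ and the sets $\{\langle v,\theta-\theta_0\rangle\ge1/\ell\}$. Their union has Gaussian measure at most
$$\bar\Phi(\ell-1/\ell)+Te^{-\ell^4/2}\le4\alpha .$$
Thus all answers can be computed from the $u_i$ and at most $5(k-1)\alpha K$ signs.

An observer who knows the $u_i$ can simulate the algorithm, read signs when they are needed, and stop at this budget. The observer guesses $\zeta$ correctly with probability at least $0.96$.

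On the other hand, each sign contributes at most $3\beta^2$ to the relative entropy between the observations for $\zeta=1$ and $\zeta=-1$. The total is at most
$$15(k-1)\alpha K\beta^2=6000(k-1)\ell^2\varepsilon^2\le6000/\ell .$$
For large $\ell$ this contradicts Pinsker's inequality. Hence the complexity is at least $T+1\ge n^2\varepsilon^{-2}\ell^{-123}$. ∎

### 4.5. Notes and remarks

The lower bound of Mathé and Novak [MN] for $\mathcal R^L$ covers non-adaptive algorithms only. Their bound for adaptive algorithms concerns densities that need not be log-concave.

The closest lower bounds for adaptive algorithms treat other problems. Vempala [Vem] shows that one uniform sample from a convex body needs $cd^2/\log^2d$ membership queries. Kerger [Ker] proves a nearly quadratic bound for deterministic convex minimization with exact values. Chewi et al. [CDLLN] bound the cost of one sample from a smooth density, and Ge, Lee and Lu [GeLL] the cost of its normalizing constant.

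A bound for one sample does not imply (1.5), because an integration algorithm may reuse what it has learned about $\varrho$. Proposition 4.4 shows that, for our densities, such reuse saves at most logarithmic factors on $n^2$ calls per direction.

The random polytope in Section 4.1 is of the type introduced by Nazarov [Naz]. Revealing extra information to keep the constraints independent is the product partition idea of [RV], also used in [Vem] and [Ker]. Replacing a union bound by an average over Gaussian perturbations is familiar from PAC-Bayesian estimates.
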